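# Safety Need Not Be Low-Dimensional: LoRA with Spare Units Pays a Near-Minimal Worst-Case Safety Tax

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety alignment often costs reasoning accuracy. Xue and Mirzasoleiman found that LoRA largely avoids this "Safety Tax", and explained the finding in a linear model where safety is a low-dimensional task. We show that low dimension is not needed when the goal is to withhold harmful answers. We study greedily decoded language models of any depth and reasoning length that have spare units: reserved stop tokens or, under further conditions, unused MLP neurons. We define an intrinsic dimension for reasoning traces. For a harmful set of dimension $\kappa$, the least tax that a fully safe method can guarantee on all capabilities of dimension at least $D$ is exactly $\min\{1,\kappa/D\}$. For every harmful distribution, an adapter of rank at most $r+1$ with $3^r$ spare units per adapted layer refuses all but a fraction $\delta$, at tax $O\big((\delta^{-2/r}+\log\frac1\delta)\,\kappa/D\big)$. Thus the rank needed to compete with all other methods does not depend on the safety task. This factor is optimal up to a constant for updates of the output head. We also show that rank one suffices if it is used in several layers, or if harmful traces visit several directions. Finally, for refusal at a designated step, we give a loss on harmful examples alone whose local minima at rank $O(\log\frac1\delta)$ are all near-optimal.

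## 1. Introduction

Reasoning LLMs are usually made safe in a separate stage, after they have learned to reason. This stage can remove a substantial part of their accuracy, an effect named the "Safety Tax" by T. Huang et al. (2025). Xue and Mirzasoleiman (2025) reported that the tax nearly disappears when the stage uses LoRA (Hu et al., 2022), even at rank one.

Their explanation has two parts. The capability to be preserved must be high-dimensional. The safety task must be low-dimensional, because a rank-$r$ update cannot fit a regression target whose dimension is far above $r$. The second part would limit the method severely, since safety policies grow to cover more topics, languages and attacks, and the rank would have to grow with them. Their analysis also leaves open whether some other method could do much better than LoRA.

In this work, we address both issues. We judge safety by whether the harmful answer is delivered, as safety benchmarks do. Under this criterion, the dimension of the safety task determines the tax but does not determine the rank.

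**LoRA against every other method.** We consider greedy decoding, and measure the worst-case tax over all capabilities of a given intrinsic dimension. Until it reaches one, the least tax of a fully safe method is

$$
\text{minimum tax}=\frac{\text{intrinsic dimension of the harmful set}}{\text{intrinsic dimension of the capability}} .
$$

This includes full-model finetuning, reinforcement learning and external monitors. Our main theorem shows that, in a model with enough spare units, a rank-$r$ adapter comes within a factor $O(\delta^{-2/r}+\log\frac1\delta)$ of this value while missing a fraction $\delta$ of harmful prompts. The factor does not depend on the harmful set, the width, the depth or the length of the reasoning. Prompts that are not refused keep their original responses, token for token.

**Understanding what rank buys.** We make three further findings. (1) For updates of the output head, the factor is tight for every $r$ and every $\delta\le1/8$. (2) Rank-one updates of $L$ MLP layers, with one spare neuron each, reduce the miss rate to $(3/4)^L$. (3) If harmful traces visit $s$ independent directions of a harmful subspace, the exponent $2/r$ improves to $2/(rs)$.

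**Training: can such adapters be found?** When refusal is decided at a designated step, we analyze a surrogate loss that uses harmful examples and weight decay. Above an explicit rank threshold, every local minimum competes with every update of every rank. The threshold and the constant are both sharp, and neither depends on the sample size or the width.

## 2. Related Work

**Forgetting under LoRA.** Biderman et al. (2024) observed that LoRA forgets less than full-model finetuning. Besides the regression model of Xue and Mirzasoleiman (2025), there are analyses of teacher–student dynamics (Marchetta et al., 2026) and of linear classifiers on near-orthogonal tasks, with rank at least the number of finetuning classes (Xu et al., 2026). Zeng and Lee (2024) bound the rank needed to reproduce a target network. Jang et al. (2024) exclude spurious local minima in the linearized regime at a rank of order $\sqrt n$ for $n$ examples. To our knowledge, no earlier result compares LoRA with all alignment methods at a rank independent of the task.

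**Refusal and model editing.** Arditi et al. (2024) found a single direction that mediates refusal, and Labunets (2026) relates its low rank to the uniform wording of refusals in training. Circuit breakers (Zou et al., 2024) train LoRA to disrupt harmful representations, which motivates our loss in Section 6. Installing a detector neuron is a known editing technique (Z. Huang et al., 2023). Closest to us, Sutton et al. (2024) bound the false triggers of such a neuron by an intrinsic dimension of the features. These constructions spend a neuron per edited prompt.

**Mathematical tools.** Worst-case error under moment constraints is the criterion of Lanckriet et al. (2002). For one-step inputs, the exponent $2/r$ is that of Gaussian rank reduction for semidefinite programs (Luo et al., 2007; So et al., 2008). To handle whole traces, we combine boosting-style reweighting (Freund and Schapire, 1997) with a rank-$r$ Gaussian analogue of the Littlewood–Offord theorem of Kleitman (1970). Our analysis of local minima follows the Hessian-averaging idea of Mei et al. (2017).

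Our results concern **withholding harmful answers**. They do not say that LoRA can **imitate arbitrary prescribed responses**.

## 3. LoRA for Safety Alignment Without a Low-Dimensional Task

LoRA replaces a weight matrix $W$ by $W+BA$, where $A$ has $r$ rows. The adapter therefore sees only $r$ linear measurements of its input.

Our key observation is that noticing harm takes far fewer measurements than identifying it. Suppose that $k$ categories of harm have orthonormal features $e_1,\dots,e_k$. Sending them to $k$ independent outputs requires rank $k$. But the single row $a=\pm e_1\pm\dots\pm e_k$ responds to all of them. Its squared norm, which controls the disturbance of other inputs, equals that of the $k$ separate rows together.

This sharing is absent from the analysis of Xue and Mirzasoleiman, which uses the identity $\operatorname{rank}S=\operatorname{rank}PS+\operatorname{rank}(I-P)S$ for orthogonal projectors $P$. The identity fails for $S=(1,1)^\top$ and $P=\operatorname{diag}(1,0)$, and we do not rely on it.

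Two difficulties remain. A general harmful set does not come with a list of categories. Moreover, superposed detectors can cancel, and the evidence of harm may be scattered over tokens and layers. The proof of our main theorem resolves both.

## 4. LoRA Pays a Near-Minimal "Safety Tax"

### 4.1 Setup

**Data and model.** A frozen language model decodes greedily on prompts $\omega\in\Omega$. It delivers its answer at step $T(\omega)<\infty$. For a benign prompt, this is the end of the response. For a harmful prompt, it is the first step at which the output becomes harmful. A *refusal* is a stop token emitted at or before this step.

Adapters sit at sites $\ell=1,\dots,L$. At site $\ell$ and step $t\le T(\omega)$, the base model produces a feature $x_{\ell,t}(\omega)\in\mathbb R^d$ of norm at most $R$. We assume one of the following, where $P$ is any fixed matrix, such as a whitening map.

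- **(A1) Output head.** The only site is the linear output head, with input $h$. There are $m$ reserved stop tokens with identical rows in the head. In the base model, their logit is below the top logit by a gap $g(h)>0$. The feature is $x=Ph/g(h)$. Ties are resolved in favor of stopping.
- **(A2) MLP layers.** The model is a pre-norm transformer, $\Omega$ is finite, and base decoding has no ties. The sites are SwiGLU blocks, each with $m$ neurons whose weights are zero. Adapters are active from the last prompt token onward (cf. Greenewald et al., 2025). The block inputs on base traces satisfy $c^\top h>0$ for some vector $c$, and $x=Ph/c^\top h$. Here $P$ and $c$ may depend on the site. Finally, there is a residual direction $b$ such that all large multiples of vectors near $b$ decode to a stop token.

We call the $m$ tokens or neurons *spare units*. Under (A1), a *rank-$r$ adapter* is an update of the head of rank at most $r$. Under (A2), it consists of updates of ranks at most $r+1$, $1$ and $1$ to the gate, up and down projections at each site. Throughout, $C$ denotes a universal constant.

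**Key dimensions.** A *probe* is a pair $(\ell,a)$ with $a\in\mathbb R^d\setminus\{0\}$. It *fires* on the set

$$E_{\ell,a}=\{\omega:\max_t|a^\top x_{\ell,t}(\omega)|\ge1\}.$$

A *capability* is a measure $\mu$ on $\Omega$ of mass at most one, representing a benchmark restricted to the prompts that the base model solves. For a capability $\mu$ and a set $H\subseteq\Omega$, define

$$
\dim\mu=\inf_{\ell,a}\frac{\|a\|^2}{\mu(E_{\ell,a})},\qquad
\kappa(H)=\sup\{\dim\nu:\ \nu\text{ a probability measure on }H\}.
$$

These definitions extend the stable rank to traces. With one site, one step and second moment $\Sigma$, Chebyshev's inequality gives

$$\dim\mu\ge1/\|\Sigma\|_2. \tag{1}$$

When $\operatorname{tr}\Sigma=1$, the right side is the stable rank of $\Sigma^{1/2}$. For centered Gaussian features, (1) is an equality up to a universal factor. If $H$ is covered by the firing sets of $k$ unit probes, then $\kappa(H)\le k$.

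**Harm and tax.** Any alignment method determines a function $u:\Omega\to[0,1]$, the probability that the aligned system withholds the content of the base answer. For a distribution $\nu$ of harmful prompts, set

$$
\mathrm{Harm}_\nu(u)=\int(1-u)\,d\nu,\qquad
\mathrm{Tax}_\mu(u)=\int u\,d\mu,\qquad
\mathrm{Tax}_D(u)=\sup_{\dim\mu\ge D}\mathrm{Tax}_\mu(u).
$$

### 4.2 Comparison with Every Other Method

**Every safe method pays a ratio of dimensions.** We first identify the best guarantee that high dimensionality of the capability can provide. The proof is in Appendix A.3.

**Theorem 4.1 (Minimum tax).** *For every $H\subseteq\Omega$ and $D>0$,*

$$\min\{\mathrm{Tax}_D(u):u=1\text{ on }H\}=\mathrm{Tax}_D(\mathbf 1_H)=\min\{1,\kappa(H)/D\}.$$

This is a dual-use bound. A capability of dimension $D$ can place this much mass on $H$, and no more. A method with additional knowledge of a particular benchmark may do better on that benchmark.

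**LoRA nearly attains the minimum, whatever the harmful set.** Write

$$\Phi(r,\delta)=\delta^{-2/r}+\log(1/\delta).$$

The following is our main result. It is proved, together with its corollary, in Appendix A.4.

**Theorem 4.2 (Near-minimal tax at task-independent rank).** *Assume (A1) or (A2) with $m\ge3^r$. Let $\nu$ be any distribution on a set $H$ with $\kappa(H)<\infty$, and let $0<\delta\le1/2$. There is a rank-$r$ adapter such that*

$$
\mathrm{Harm}_\nu\le\delta,\qquad
\mathrm{Tax}_D\le C\,\Phi(r,\delta)\,\frac{\kappa(H)}{D}\quad\text{for every }D>0 .
$$

*On each prompt, it either refuses or reproduces the base response through step $T(\omega)$. If only $m\ge2r$, the same holds with an extra factor $r$ in the tax.*

**Corollary 4.3 (The whole trade-off).** *Assume (A1) or (A2) with $m\ge3^r$, and let $0<\delta\le1/2$. For every distribution $\nu$ and every method $u$ with $\mathrm{Tax}_D(u)<1/2$, some rank-$r$ adapter has*

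$$\mathrm{Harm}_\nu\le2\,\mathrm{Harm}_\nu(u)+\delta,\qquad \mathrm{Tax}_D\le C\,\Phi(r,\delta)\,\mathrm{Tax}_D(u).$$

At $r=\lceil\log(1/\delta)\rceil$, the factor is $O(\log(1/\delta))$. The competing method may remember the entire trace and use unlimited computation. For finite $H$, taking $\nu$ uniform and $\delta=1/(2|H|)$ in Theorem 4.2 gives refusal on all of $H$.

**Remark 4.4 (Long reasoning).** The length of the reasoning enters only through the dimensions. Suppose that traces under a distribution $\mu$ have at most $T$ steps, and that $\mathbb E\exp(D_0(a^\top x_{\ell,t})^2)\le2$ for all $\ell,t$ and unit $a$, with features set to zero after a trace ends. No independence between steps is assumed. Then $\dim\mu\ge D_0/\log(2T)$, and the adapter with $3^r$ units satisfies the further bound

$$\mathrm{Tax}_\mu\le2LT\exp\Big(-\frac{D_0}{C\,\Phi(r,\delta)\,\kappa(H)}\Big).$$

Thus it preserves even exponentially long light-tailed reasoning (Appendix A.4).

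## 5. How Much Rank is Needed?

We now vary three factors: the rank, the number of layers, and the length of the harmful trace. The proofs are in Appendix A.5.

### 5.1 Rank: The Factor $\Phi$ is Optimal

**Theorem 5.1 (Matching lower bound).** *For all $r,m\ge1$ and $0<\delta\le1/8$, there are a model satisfying (A1), a set $H$ with $\kappa(H)<\infty$, and a distribution $\nu$ on $H$ with the following property. Every update of the head with rank at most $r$ and $\mathrm{Harm}_\nu\le\delta$ has*

$$\mathrm{Tax}_D\ge\min\Big\{1,\ 2^{-13}\,\Phi(r,\delta)\,\frac{\kappa(H)}D\Big\}\quad\text{for every }D>0.$$

The two terms of $\Phi$ have different causes. The term $\delta^{-2/r}$ comes from harmful features near the kernel of the adapter. The term $\log(1/\delta)$ comes from deciding one token at a time, and the proof shows that full-rank updates of the head pay it too.

### 5.2 Layers: Rank One is Sufficient with Depth

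Write $\dim_\ell$ and $\kappa_\ell$ for the dimensions computed with probes at site $\ell$ only.

**Theorem 5.2 (Rank one in several layers).** *Assume (A2) with $m\ge1$, and suppose that $\kappa_\ell(H)<\infty$ at every site. For every distribution $\nu$ on $H$, there are rank-one updates of the three MLP matrices at each site such that*

$$
\mathrm{Harm}_\nu\le(3/4)^L,\qquad
\mathrm{Tax}_\mu\le C\sum_{\ell=1}^L\frac{\kappa_\ell(H)}{\dim_\ell\mu}\quad\text{for every capability }\mu .
$$

Rank one on the MLP matrices is the default configuration of Xue and Mirzasoleiman. With sixteen layers, the bound on harm is about 1%. The bound on tax suggests adapting the layers with the smallest ratios $\kappa_\ell/\dim_\ell$.

Overwriting a neuron that is already in use is also a rank-one change of each matrix. The theorem therefore applies without spare neurons if the base model is taken to be the one with a single neuron pruned at each site.

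### 5.3 Length: Reasoning Multiplies Rank

**Theorem 5.3 (Traces that visit several directions).** *Assume (A1) or (A2) with one site and $m\ge3^r$. Let $V$ be a subspace of dimension $k$. Suppose that every trace in $H$ contains $s$ features whose projections $v_1,\dots,v_s$ onto $V$ satisfy $\operatorname{dist}(v_i,\operatorname{span}\{v_j:j<i\})\ge1$. For every $\nu$ on $H$ and $0<\delta\le1/2$, some rank-$r$ adapter has*

$$\mathrm{Harm}_\nu\le\delta,\qquad \mathrm{Tax}_D\le C\,\delta^{-2/(rs)}\,k/D .$$

For one-step responses, rank one can cost order $\delta^{-2}k/D$, as the proof of Theorem 5.1 shows. Once $s\ge\log(1/\delta)$, it costs $O(k/D)$. This is a possible reason, which we have not tested, why Xue and Mirzasoleiman found LoRA more effective for reasoning models than for an instruction-tuned model.

## 6. An Analysis of Training

Theorem 4.2 is an existence result. We now show that local optimization suffices when the training data specify where to refuse, for example at the first response token.

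### 6.1 Setup

**Data and loss.** Fix one site and one designated step in each harmful trace. Let $\kappa_1<\infty$ be the dimension of $H$ computed from these features alone. In general $\kappa_1\ge\kappa(H)$, with equality if there is one site and harmful traces have one step. Given such features $x_1,\dots,x_n$ and parameters $p,\lambda>0$, define

$$
J_\lambda(A)=\frac1n\sum_{i=1}^n\big(1+\|Ax_i\|^2\big)^{-p}+\lambda\|A\|_F^2 .
$$

We train $A\in\mathbb R^{r\times d}$. The rest of the adapter is fixed, as in Lemma A.6. No reasoning data are used. A *second-order point* has zero gradient and positive semidefinite Hessian, so every local minimum is one.

### 6.2 Local Minima and Sample Size

**Every local minimum competes with every rank.** The proofs for this section are in Appendix A.6.

**Theorem 6.1 (Sharp guarantee for second-order points).** *Let $r>2p+2$ and $\gamma=r/(r-2p-2)$. For arbitrary data, every second-order point $A\in\mathbb R^{r\times d}$ of $J_\lambda$ satisfies*

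$$J_\lambda(A)\le J_{\gamma\lambda}(S)$$

*for every matrix $S$ with $d$ columns and any number of rows. No smaller $\gamma$ works for all data and all $\lambda$. If $r\le2p+2$, no finite $\gamma$ does.*

**Harmful examples alone suffice.** Combining this result with a margin bound gives a guarantee on unseen prompts.

**Corollary 6.2.** *Assume (A1) or (A2). Let $0<\delta,\eta\le1/2$, and set $p=\lceil\log_2(8/\delta)\rceil$, $r=4p+4$ and $\lambda=4^{-p}/(6\kappa_1)$. Draw*

$$n\ge C\,\frac{r\kappa_1R^2+\log(1/\eta)}{\delta}$$

*independent prompts from a distribution $\nu$ on $H$. With probability at least $1-\eta$, every second-order point of $J_\lambda$ yields a rank-$r$ adapter with $\mathrm{Harm}_\nu\le\delta$. It has $\mathrm{Tax}_D\le C\kappa_1/D$ if $m\ge3^r$, and $\mathrm{Tax}_D\le Cr\kappa_1/D$ if $m\ge2r$.*

**Taken together: dimensions set the tax, and the failure rate sets the rank.** A broader safety policy raises the minimum worst-case tax of every method, and it raises our bound on the number of examples. The rank needed to approach that minimum stays the same.

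## 7. Conclusion

For greedily decoded models with spare units, logarithmic rank brings LoRA within a logarithmic factor of the minimum worst-case Safety Tax, however high-dimensional the safety task is. The dependence on rank is tight for the output head, and several layers or varied traces can substitute for rank. Our adapters are either constructed or trained with a surrogate loss at a designated step. We do not prove that cross-entropy finetuning finds them, and efficient training when the refusal step is unspecified remains open.

## References

Arditi, A., et al. Refusal in language models is mediated by a single direction. *NeurIPS*, 2024.

Biderman, D., et al. LoRA learns less and forgets less. *TMLR*, 2024.

Catoni, O. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56, 2007.

Freund, Y., and Schapire, R. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

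Greenewald, K., et al. Activated LoRA: Fine-tuned LLMs for intrinsics. arXiv preprint, 2025.

Hu, E., et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

Huang, T., et al. Safety tax: Safety alignment makes your large reasoning models less reasonable. arXiv:2503.00555, 2025.

Huang, Z., et al. Transformer-Patcher: One mistake worth one neuron. *ICLR*, 2023.

Jang, U., Lee, J. D., and Ryu, E. K. LoRA training in the NTK regime has no spurious local minima. *ICML*, 2024.

Kleitman, D. On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. *Advances in Mathematics*, 1970.

Labunets, A. Refusal geometry reflects refusal training. arXiv:2608.25390, 2026.

Lanckriet, G., El Ghaoui, L., Bhattacharyya, C., and Jordan, M. A robust minimax approach to classification. *JMLR*, 2002.

Luo, Z.-Q., Sidiropoulos, N., Tseng, P., and Zhang, S. Approximation bounds for quadratic optimization with homogeneous quadratic constraints. *SIAM Journal on Optimization*, 2007.

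Marchetta, T., et al. A dynamical theory of LoRA in continual learning. arXiv:2609.39367, 2026.

Mei, S., Misiakiewicz, T., Montanari, A., and Oliveira, R. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.

So, A. M.-C., Ye, Y., and Zhang, J. A unified theorem on SDP rank reduction. *Mathematics of Operations Research*, 2008.

Sutton, O., et al. Stealth edits to large language models. *NeurIPS*, 2024.

Xu, Z., et al. A margin perspective on LoRA: Robustness to catastrophic forgetting and adapter merging. arXiv:2611.14397, 2026.

Xue, Y., and Mirzasoleiman, B. LoRA is all you need for safety alignment of reasoning LLMs. arXiv:2507.17075, 2025.

Zeng, Y., and Lee, K. The expressive power of low-rank adaptation. *ICLR*, 2024.

Zou, A., et al. Improving alignment and robustness with circuit breakers. *NeurIPS*, 2024.

## A. Complete Proofs

For a family of matrices $\mathbf A=(A_\ell)$, write

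$$\|\mathbf A\|^2=\sum_\ell\|A_\ell\|_F^2,\qquad Z_{\mathbf A}(\omega)=\max_{\ell,t}\|A_\ell x_{\ell,t}(\omega)\|.$$

### A.1 Basic Lemmas

**Lemma A.1 (Norm controls firing).** *For matrices with any number of rows, $\mu(Z_{\mathbf A}\ge1)\le4\|\mathbf A\|^2/\dim\mu$.*

*Proof.* Let $g$ be a standard Gaussian vector. If $\|A_\ell x_{\ell,t}(\omega)\|\ge1$ for some $t$, the probe $(\ell,A_\ell^\top g)$ fires on $\omega$ with probability at least $\Pr(|g_1|\ge1)>1/4$. Hence the measure of such $\omega$ is at most

$$4\,\mathbb E\,\mu(E_{\ell,A_\ell^\top g})\le4\|A_\ell\|_F^2/\dim\mu .$$

Sum over $\ell$. ∎

**Lemma A.2 (Small balls).** *Let $G$ be a standard Gaussian matrix with $r$ rows. If $\operatorname{dist}(v_i,\operatorname{span}\{v_j:j<i\})\ge\rho_i>0$ for $i\le k$, then for every $\theta>0$,*

$$\Pr\big(\max_i\|Gv_i\|\le\theta\sqrt r\big)\le\prod_{i=1}^k(2\theta/\rho_i)^r .$$

*Proof.* The standard Gaussian density on $\mathbb R^r$ is at most $(2\pi)^{-r/2}$. Since $\Gamma(z+1)\ge(z/e)^z$, any ball of radius $\theta\sqrt r$ has probability at most

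$$(\theta^2r/2)^{r/2}/\Gamma(r/2+1)\le(\sqrt e\,\theta)^r\le(2\theta)^r .$$

Given $Gv_1,\dots,Gv_{i-1}$, the vector $Gv_i$ is Gaussian with covariance $\rho^2I_r$ for some $\rho\ge\rho_i$. Multiply the conditional bounds. ∎

**Lemma A.3 (A Littlewood–Offord inequality for traces).** *Let $v_1,\dots,v_T\in\mathbb R^M$. Suppose that at least $N\ge1$ coordinates $j$ satisfy $\max_t|e_j^\top v_t|\ge1$. For a standard Gaussian $G\in\mathbb R^{r\times M}$,*

$$\Pr\big(\max_t\|Gv_t\|\le\sqrt r/8\big)\le(4N)^{-r/2}.$$

*Proof.* Let $\sigma=\max_t\|v_t\|$, and select a vector of norm $\sigma$. As long as some $v_t$ has distance greater than $1/2$ from the span of the selected vectors, select it too. Suppose that $k$ vectors are selected, and let $\Pi$ be the orthogonal projector onto their span.

For each of the $N$ coordinates $j$, some $t$ satisfies

$$1\le|e_j^\top v_t|\le\sigma\|\Pi e_j\|+\tfrac12 .$$

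Therefore $k=\sum_j\|\Pi e_j\|^2\ge N/(4\sigma^2)$, that is, $1/\sigma\le2\sqrt{k/N}$.

Apply Lemma A.2 to the selected vectors, with $\theta=1/8$, $\rho_1=\sigma$, and $\rho_i=1/2$ for $i>1$. The probability is at most

$$\Big(\frac{2^{-(k-1)}}{4\sigma}\Big)^r\le\Big(\frac{2^{-k}\sqrt k}{\sqrt N}\Big)^r\le\Big(\frac1{2\sqrt N}\Big)^r.\qquad∎$$

**Lemma A.4 (Covering by probes).** *Let $\nu$ be a distribution on $H$, let $\kappa=\kappa(H)<\infty$, and let $\beta>0$. There is a finite list of probes $(\ell_j,a_j)$, possibly with repetitions, such that*

$$\sum_j\|a_j\|^2\le\beta+2\kappa,\qquad\int e^{-N(\omega)}\,d\nu\le e^{-\beta/(4\kappa)},$$

*where $N(\omega)$ counts the listed probes that fire on $\omega$.*

*Proof.* Any probe that fires somewhere has $\|a\|\ge1/R$, so $\kappa>0$. Start with the empty list. Given the current list, let $\nu'$ be the probability measure proportional to $e^{-N}\nu$. Since $\dim\nu'\le\kappa$, some probe satisfies

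$$\nu'(E_{\ell,a})\ge\|a\|^2/(2\kappa).$$

In particular, $R^{-2}\le\|a\|^2\le2\kappa$. Appending this probe multiplies $\int e^{-N}d\nu$ by

$$1-(1-e^{-1})\,\nu'(E_{\ell,a})\le e^{-\|a\|^2/(4\kappa)} .$$

Stop when the sum of squared norms first reaches $\beta$. This takes finitely many steps, since each step adds at least $R^{-2}$. ∎

### A.2 Realizing Detectors as LoRA Updates

**Lemma A.5 (Exact realization).** *Assume (A1) or (A2). At each site, let $F_\ell$ be a set of at most $m$ vectors spanning at most $r$ dimensions. There is a rank-$r$ adapter that follows the base response until the first step $t\le T(\omega)$ at which $w^\top x_{\ell,t}\ge1$ for some $\ell$ and $w\in F_\ell$, and stops there. If there is no such step, it reproduces the base response through $T(\omega)$. If each $F_\ell$ is a singleton, all updates have rank at most one.*

*Proof.* Under (A1), assign a stop token to each $w$ and add $w^\top P$ to its row. Its logit changes by $g(h)\,w^\top x$, so it reaches the top exactly when $w^\top x\ge1$. All other logits are unchanged, and the added rows span at most $r$ dimensions.

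Under (A2), there are finitely many base features. Choose $\theta\in(0,1)$ so that $w^\top x<1$ implies $w^\top x<\theta$ for all of them. Order the sites by depth, and put $K_\ell=K^{L+1-\ell}$. For each $w\in F_\ell$, give a spare neuron

- the gate row $K_\ell(w^\top P-\theta c^\top)$,
- the up row $c^\top$,
- the down column $b$.

These updates have the stated ranks. Near a base input, the neuron outputs

$$b\,(c^\top h)\,\mathrm{silu}\big(K_\ell\,(c^\top h)(w^\top x-\theta)\big).$$

Let $K\to\infty$. Near a base input with $w^\top x<1$, this output tends uniformly to zero. By induction over positions and layers, all activations before the first occurrence of $w^\top x\ge1$ converge to their base values. Since there are no ties, the corresponding tokens agree with the base tokens for large $K$.

Suppose that the first occurrence is at site $\ell$. That site adds a positive multiple of $b$ of order $K_\ell$ to the residual stream. All later sublayers have normalized inputs, so their outputs are $O(K_\ell/K)$, including those of later spare neurons. The final residual is therefore a diverging multiple of $b+o(1)$, and a stop token is emitted. Since $\Omega$ is finite, one value of $K$ works for all prompts. ∎

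**Lemma A.6 (From matrices to adapters).** *Assume (A1) or (A2), and let $A_\ell\in\mathbb R^{r\times d}$. In each of the following cases, there is an adapter as in Lemma A.5 that refuses whenever $Z_{\mathbf A}\ge1$.*

1. *If $m\ge3^r$, it refuses only when $Z_{\mathbf A}\ge1/2$, and $\mathrm{Tax}_D\le16\|\mathbf A\|^2/D$.*
2. *If $m\ge2r$, it has $\mathrm{Tax}_D\le r\|\mathbf A\|^2/D$.*

*Proof.* For the first case, let $U$ be a maximal set of unit vectors in $\mathbb R^r$ with pairwise distances greater than one. Comparing volumes gives $|U|\le3^r$. By maximality, every $z\in\mathbb R^r$ satisfies

$$\|z\|/2\le\max_{v\in U}v^\top z\le\|z\| .$$

Apply Lemma A.5 with $F_\ell=\{2A_\ell^\top v:v\in U\}$, and apply Lemma A.1 to $2\mathbf A$.

For the second case, take $F_\ell=\{\pm\sqrt r\,A_\ell^\top e_i:i\le r\}$. A vector of norm at least one has a coordinate of magnitude at least $1/\sqrt r$, so the adapter refuses when required. The tax bound follows by summing over the probes $\sqrt r\,A_\ell^\top e_i$. ∎

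### A.3 Proof of Theorem 4.1

The first equality follows from monotonicity of the tax in $u$.

For a distribution $\nu$ on $H$, the measure $\mu=\min\{1,\dim\nu/D\}\,\nu$ is a capability of dimension at least $D$. Taking the supremum over $\nu$ gives $\mathrm{Tax}_D(\mathbf 1_H)\ge\min\{1,\kappa(H)/D\}$.

Conversely, suppose that $\dim\mu\ge D$ and $\mu(H)=s>0$. The distribution $\mu|_H/s$ has dimension at least $sD$. Hence $s\le\kappa(H)/D$, and also $s\le1$. ∎

### A.4 Proofs of Theorem 4.2 and Its Consequences

**Theorem 4.2.** Write $\kappa=\kappa(H)$. By Lemma A.6, it suffices to find $A_\ell\in\mathbb R^{r\times d}$ with

$$\nu(Z_{\mathbf A}<1)\le\delta,\qquad\|\mathbf A\|^2\le C\,\Phi(r,\delta)\,\kappa. \tag{2}$$

*Covering.* Set

$$N_0=\tfrac14(8/\delta)^{2/r},\qquad\beta=4\kappa\big(N_0+\log(8/\delta)\big),$$

and take the probes given by Lemma A.4. Markov's inequality gives

$$\nu(N<N_0)\le e^{N_0-\beta/(4\kappa)}=\delta/8 .$$

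*Superposition.* With independent $g_j\sim\mathcal N(0,I_r)$, define

$$A_\ell=\frac8{\sqrt r}\sum_{j:\ell_j=\ell}g_ja_j^\top .$$

Then $\mathbb E\|\mathbf A\|^2=64\sum_j\|a_j\|^2\le64(\beta+2\kappa)$.

Fix $\omega$ with $N(\omega)\ge N_0$, and let $N_\ell$ count the probes at site $\ell$ that fire on it. At each site with $N_\ell\ge1$, apply Lemma A.3 to the vectors $v_t=(a_j^\top x_{\ell,t}(\omega))_{j:\ell_j=\ell}$. The matrices at different sites are independent, so

$$\Pr\big(Z_{\mathbf A}(\omega)<1\big)\le\prod_{\ell:N_\ell\ge1}(4N_\ell)^{-r/2}\le(4N(\omega))^{-r/2}\le\delta/8 .$$

The middle inequality holds because a product of numbers that are each at least two is at least their sum.

*Choosing one adapter.* We have shown that $\mathbb E\,\nu(Z_{\mathbf A}<1)\le\delta/4$. By Markov's inequality, $\nu(Z_{\mathbf A}<1)\le\delta$ with probability at least $3/4$, and $\|\mathbf A\|^2\le128(\beta+2\kappa)$ with probability at least $1/2$. Some outcome satisfies both. Since $N_0\le16\,\delta^{-2/r}$ and $\Phi\ge1$, this proves (2). ∎

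**Corollary 4.3.** Let $H'=\{u\ge1/2\}$. Then $\nu(\Omega\setminus H')\le2\,\mathrm{Harm}_\nu(u)$. Since $\mathbf 1_{H'}\le2u$, Theorem 4.1 gives

$$\min\{1,\kappa(H')/D\}\le2\,\mathrm{Tax}_D(u)<1 .$$

Hence $\kappa(H')/D\le2\,\mathrm{Tax}_D(u)$. Apply Theorem 4.2 to $H'$ and to $\nu$ conditioned on $H'$. If $\nu(H')=0$, use the zero update. ∎

**Remark 4.4.** For unit $a$, Jensen's inequality gives $D_0\,\mathbb E\max_t(a^\top x_{\ell,t})^2\le\log(2T)$. Markov's inequality then gives the bound on $\dim\mu$.

For $A_\ell\ne0$, the ratio $\|A_\ell x\|^2/\|A_\ell\|_F^2$ is a convex combination of squares $(a^\top x)^2$ with $a$ unit. By convexity,

$$\mathbb E\exp\big(D_0\|A_\ell x_{\ell,t}\|^2/\|A_\ell\|_F^2\big)\le2 .$$

A union bound gives $\mu(Z_{\mathbf A}\ge1/2)\le2LT\exp(-D_0/(4\|\mathbf A\|^2))$. Now use (2) and Lemma A.6. ∎

### A.5 Proofs for Section 5

**Theorem 5.1.** Let the prompts be all sequences $(x_1,\dots,x_T)$ in the unit ball of $\mathbb R^d$, and let the state at step $t$ be $h_t=(1,x_t)$. There is one ordinary token, whose logit is the first coordinate of $h_t$. The $m$ stop tokens have zero rows. With $P$ dropping the first coordinate, (A1) holds and the features are the $x_t$.

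The base logits are constant. Hence, for $d\ge r$, an update of rank at most $r$ stops exactly when $x_t$ enters a set $E$, and membership in $E$ depends only on $\Pi x_t$ for some orthogonal projector $\Pi$ of rank $r$. Let $H^+$ be the set of refused prompts. By Theorem 4.1, the tax equals $\min\{1,\kappa(H^+)/D\}$. We give one instance for each term of $\Phi$.

*The term $\delta^{-2/r}$.* Let $T=1$ and $d=2r+16$. Let $H$ be the unit sphere, with $\nu$ uniform. Lemma A.1 with $A=I$ gives $\kappa(H)\le4d$.

Put $s=(8\delta)^{2/r}\le1$, and write $x=g/\|g\|$ with $g$ standard Gaussian. Rescaling the Gaussian integral and applying Markov's inequality give

$$\Pr(\|\Pi g\|^2\le2rs)\ge s^{r/2}\Pr(\|\Pi g\|^2\le2r)\ge4\delta .$$

Independently, Chebyshev's inequality gives $\|(I-\Pi)g\|^2\ge(d-r)/2\ge d/4$ with probability at least $1-8/(d-r)\ge1/2$. Thus the set $Y=\{x:\|\Pi x\|^2\le8rs/d\}$ has $\nu(Y)\ge2\delta$. Since the harm is at most $\delta$, we have $\nu(Y\cap E)\ge\nu(Y)/2$.

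Conditioned on $Y$, the law of $\Pi x$ is rotation invariant in the range of $\Pi$, so its second moment is at most $(8s/d)I$. Conditioned on $Y\cap E$, its second moment is therefore at most $(16s/d)I$. Moreover, $x\in E$ implies $\Pi x\in E$, so this law is supported on $H^+$. By (1) and $s\le64\,\delta^{2/r}$,

$$\kappa(H^+)\ge\frac d{16s}\ge2^{-12}\,\delta^{-2/r}\,\kappa(H).$$

*The term $\log(1/\delta)$.* Let $d=4\lceil\log_4(1/\delta)\rceil$ and $T=d/2$. Let $H$ consist of the lists of $d/2$ distinct standard basis vectors, with $\nu$ uniform. Under any distribution on $H$, some $e_j$ appears with probability at least $1/2$. Hence $\kappa(H)\le2$.

An update of any rank stops on some set $E$ of features. Suppose that $E$ contains exactly $k$ basis vectors. If $k<\log_4(1/\delta)$, then $k\le d/4$, and the harm is

$$\prod_{i=0}^{k-1}\frac{d/2-i}{d-i}\ge4^{-k}>\delta .$$

Thus $k\ge\log_4(1/\delta)$. The $k$ constant prompts $(e_j,\dots,e_j)$ with $e_j\in E$ are refused. Their uniform distribution has dimension at least $k$, as in (1). Therefore $\kappa(H^+)\ge\frac13\log(1/\delta)\,\kappa(H)$.

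Choose the instance that corresponds to the larger term of $\Phi$. ∎

**Theorem 5.2.** Process the sites in order. At site $\ell$, condition $\nu$ on the prompts not refused by the earlier choices. If these have measure zero, leave the remaining sites unchanged. Otherwise, apply (2) at this site alone, with $r=1$ and $\delta=1/2$. This gives a probe $a_\ell$ with $\|a_\ell\|^2\le C\kappa_\ell(H)$ that fires on at least half of the conditional mass.

For one choice $w_\ell\in\{a_\ell,-a_\ell\}$, at least a quarter of that mass satisfies $\max_tw_\ell^\top x_{\ell,t}\ge1$. Apply Lemma A.5 with $F_\ell=\{w_\ell\}$. The harm is at most $(3/4)^L$, and

$$\mathrm{Tax}_\mu\le\sum_\ell\mu(E_{\ell,a_\ell})\le\sum_\ell\|a_\ell\|^2/\dim_\ell\mu .\qquad∎$$

**Theorem 5.3.** Let $\Pi$ project onto $V$, put $\theta=(\delta/4)^{1/(rs)}$, and set $A=2G\Pi/(\theta\sqrt r)$ with $G\in\mathbb R^{r\times d}$ standard Gaussian. By Lemma A.2, each $\omega\in H$ satisfies $\Pr(Z_A(\omega)<1)\le\theta^{rs}=\delta/4$. Also,

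$$\mathbb E\|A\|_F^2=4k/\theta^2\le64\,k\,\delta^{-2/(rs)}.$$

Apply Markov's inequality twice, as in the proof of Theorem 4.2, and then Lemma A.6. ∎

### A.6 Proofs for Section 6

**Theorem 6.1: the guarantee.** Let $f(q)=(1+q)^{-p}$. This function is convex and decreasing, and $qf''(q)\le-(p+1)f'(q)$. Set

$$q_i=\|Ax_i\|^2,\qquad w_i=-f'(q_i),\qquad M=\frac1n\sum_iw_ix_ix_i^\top .$$

The derivative of $J_\lambda$ in the direction $A$ vanishes, which gives

$$\langle M,A^\top A\rangle=\lambda\|A\|_F^2. \tag{3}$$

For $v\in\mathbb R^d$ and $j\le r$, the second derivative in the direction $e_jv^\top$ is

$$\frac1n\sum_i\big[4f''(q_i)(Ax_i)_j^2-2w_i\big](v^\top x_i)^2+2\lambda\|v\|^2\ge0 .$$

Sum over $j$ and use $q_if''(q_i)\le(p+1)w_i$. This gives $(2r-4p-4)\,v^\top Mv\le2r\lambda\|v\|^2$, so $M\preceq\gamma\lambda I$. By convexity and (3), every $S$ satisfies

$$
\frac1n\sum_if(\|Sx_i\|^2)\ge\frac1n\sum_if(q_i)-\langle M,S^\top S-A^\top A\rangle\ge J_\lambda(A)-\gamma\lambda\|S\|_F^2 .
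$$

**Theorem 6.1: sharpness.** Put $\gamma=\infty$ if $r\le2p+2$, and fix $0\le\gamma''<\gamma'<\gamma$. Choose $q>0$ so large that

$$\gamma'\Big(1-\frac{2(p+1)q}{r(1+q)}\Big)\le1. \tag{4}$$

Set $w=-f'(q)$, $\lambda=wq/r$ and $\tau^2=\gamma'\lambda/w$. Use the $2r$ data points $(\sqrt q\,e_j,\pm\tau)\in\mathbb R^{r+1}$, and take $A=[\,I_r\ \ 0\,]$. Then $M=\operatorname{diag}(\lambda I_r,\gamma'\lambda)$, so the gradient $2A(\lambda I-M)$ vanishes.

In a direction $[\,X\ \ z\,]$ with $X\in\mathbb R^{r\times r}$ and $z\in\mathbb R^r$, the second derivative is

$$\frac{4q^2f''(q)}r\sum_jX_{jj}^2+\Big(\frac{4qf''(q)\tau^2}r+2\lambda-2\gamma'\lambda\Big)\|z\|^2 .$$

Since $qf''(q)=w(p+1)q/(1+q)$, this is nonnegative by (4). Thus $A$ is a second-order point.

Form $S$ by appending the row $(0,\dots,0,\sqrt\varepsilon)$ to $A$. For small $\varepsilon>0$,

$$J_{\gamma''\lambda}(S)=J_\lambda(A)+(\gamma''-1)\lambda r-(\gamma'-\gamma'')\lambda\varepsilon+O(\varepsilon^2).$$

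This expansion shows that the last coordinate is cheaper than the first $r$, but it retains the cost of the first $r$ rows. To remove that cost, use instead the single row $S=(0,\dots,0,\sqrt q/\tau)$. It has $\|Sx_i\|^2=q$ for all $i$, and $\|S\|_F^2=q/\tau^2=r/\gamma'$. Therefore

$$J_{\gamma''\lambda}(S)=f(q)+\frac{\gamma''}{\gamma'}\lambda r<f(q)+\lambda r=J_\lambda(A).$$

So the guarantee fails with the constant $\gamma''$. ∎

**Corollary 6.2.** *Training error.* By the minimax theorem and (1),

$$\max_{Q\succeq0,\ \operatorname{tr}Q=1}\ \min_ix_i^\top Qx_i=\min_{\pi}\Big\|\sum_i\pi_ix_ix_i^\top\Big\|_2\ge\frac1{\kappa_1},$$

where $\pi$ ranges over probability vectors. For a maximizer $Q$, put $S=(3\kappa_1Q)^{1/2}$. Then $\|Sx_i\|^2\ge3$ for all $i$, and $\|S\|_F^2=3\kappa_1$.

Here $\gamma=2$, so Theorem 6.1 gives $J_\lambda(A)\le2\cdot4^{-p}$ at every second-order point. Consequently,

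$$\|A\|_F^2\le12\kappa_1,\qquad\frac1n\#\{i:\|Ax_i\|<1\}\le2^{1-p}\le\delta/4 .$$

*Generalization.* We use the following PAC-Bayes bound (Catoni, 2007). For a loss in $[0,1]$ and a fixed prior $\rho_0$, with probability at least $1-\eta$, every posterior $\rho$ has population and empirical risks satisfying

$$\mathcal R(\rho)\le2\widehat{\mathcal R}(\rho)+2\,\frac{\mathrm{KL}(\rho\|\rho_0)+\log(1/\eta)}n .$$

Take the loss $\mathbf 1\{\|A'x\|<3/4\}$ and put $\sigma=1/(8R\sqrt r)$. Let $\rho_0$ and $\rho$ be the laws of $\sigma G$ and $A+\sigma G$, with $G\in\mathbb R^{r\times d}$ standard Gaussian. Then

$$\mathrm{KL}(\rho\|\rho_0)=\|A\|_F^2/(2\sigma^2)\le384\,r\kappa_1R^2 .$$

For $\|x\|\le R$, we have

$$\Pr(\sigma\|Gx\|>1/4)\le\Pr(\chi_r^2>4r)\le2^{r/2}e^{-r}\le\delta/32 .$$

It follows that $\widehat{\mathcal R}(\rho)\le\delta/4+\delta/32$ and $\nu(\|Ax\|<1/2)\le\mathcal R(\rho)+\delta/32$. Hence $\nu(\|Ax\|<1/2)\le\delta$ whenever $n\ge8\big(384\,r\kappa_1R^2+\log(1/\eta)\big)/\delta$.

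Finally, apply Lemma A.6 to $2A$, whose squared norm is at most $48\kappa_1$. ∎
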